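# The Effective Dimension of Online Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\Omega(\sqrt{nT})$ lower bound for online submodular minimization with full information uses only modular costs. We determine how much of it survives when each cost is a fixed submodular function $h$ plus adversarial prices. Let the costs lie in $[-1,1]$ and let $T\ge n$. For every $h$ with $|h|\le 1/8$ we prove a regret lower bound of $\Omega(\sqrt{dT})$. Here $d$ is the largest dimension of a face of the cube on which $h$ is modular up to error $\sqrt{d/T}$. One efficient algorithm, which is not told $h$, matches this bound within a factor $O(\log^2 n)$. For $\kappa$-strongly submodular costs with $\kappa\le 2/n^2$, we find the minimax regret up to constants: it is $\min\{\sqrt{nT},\ (T/\kappa)^{1/3}+\sqrt{T\log n}\}$.

**Keywords:** submodular optimization, online learning, minimax regret, lower bounds

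## 1. Introduction

In online submodular minimization, a learner picks a subset of $n$ elements in each of $T$ rounds and pays according to a submodular function chosen by an adversary. Hazan and Kale (2012) showed that the optimal regret with full information is $\Theta(\sqrt{nT})$ for bounded costs, and that it can be attained efficiently.

Their motivating example is a factory that decides which products to make. Its production cost $h$ has economies of scale, and it faces unpredictable prices $p_t$, so its net cost is $h(S)-\sum_{i\in S}p_t(i)$. Their lower bound, however, uses modular costs. It describes a factory with no economies of scale, which has $n$ unrelated decisions to make. This leaves open how far $\sqrt{nT}$ can be improved for any other factory.

We answer this question, up to logarithmic factors in $n$, for every production cost that leaves a constant fraction of the cost range to the prices. Suppose that $h$ is nearly modular on a $d$-dimensional face of the cube. Suitable prices make that whole face nearly optimal, and the construction of Hazan and Kale can be run inside it. This forces regret $\Omega(\sqrt{dT})$ for $T\ge d$.

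Most of the paper is devoted to showing that *there is no substantially harder instance*. We give an efficient algorithm with regret $O(\sqrt{dT}\log^2 n)$, where $d$ is the dimension of the largest such face. The algorithm need not know $h$, and the adversary may add submodular functions as well as prices. Computing $d$ is NP-hard, and the algorithm never does so.

The improvement can be large. For a production cost proportional to $\sqrt{|S|/n}$, the regret is $O((n^2T)^{1/3}+\sqrt{T\log n})$. Curvature thus acts differently here than in online convex optimization. Strong convexity makes the regret logarithmic in the horizon. Strong submodularity leaves $\sqrt T$ in place and, over long horizons, makes the dependence on the *dimension* logarithmic.

The main ingredient is a structure theorem for the near-minimizers of a submodular function. The exact minimizers form a distributive lattice, which Dilworth's theorem describes by few chains when it contains no large cube. Near-minimizers do not form a lattice. We show that, in the absence of a large nearly modular face, there is a shallow random tree on the ground set of which each near-minimizer cuts few edges in expectation. The proof applies a Gaussian comparison inequality to the Lovász extension.

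### 1.1 Related Work

The closest work is that of Hazan and Kale (2012). Later refinements exploit randomness in the data. Ito (2022) gives gap-dependent bounds for stochastic and corrupted costs, and Sakaue and Yoshida (2026) give small-loss bounds for costs in random order. We assume neither randomness nor a gap. For adversarial prices, we know of no earlier bound that improves on $\sqrt{nT}$ by using the shape of $h$.

The corresponding question for convex costs was studied by Hazan et al. (2007). Iyer et al. (2013) use a different notion of submodular curvature to refine offline approximation ratios. Gatmiry et al. (2024) compute near-optimal regularizers for symmetric online linear optimization problems, in time exponential in the dimension.

We borrow several tools. Trees with few crossings come from range searching (Chazelle and Welzl, 1989), and Karger (2000) found such trees for near-minimum cuts of undirected graphs. Our comparison lemma is a form of the Sudakov–Fernique inequality; see Müller (2001) for Gaussian comparison with supermodular test functions. The main algorithm follows a perturbed leader (Kalai and Vempala, 2005) and is analyzed by smoothing (Abernethy et al., 2014). Fitting a Gaussian covariance to a family of sets is an idea from differential privacy (Nikolov et al., 2013).

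## 2. Preliminaries and Problem Statement

This section defines the effective dimension and states the results.

### 2.1 Submodular Functions

Throughout, $n\ge2$. We write $\chi_S$ for the characteristic vector of $S\subseteq[n]$, and $y(S)=y^\top\chi_S$ for $y\in\mathbb R^n$. For a set function $f$ and pairwise disjoint sets $A,X,Y$, define
$$I_f(X;Y\mid A)=f(A\cup X)+f(A\cup Y)-f(A)-f(A\cup X\cup Y).$$
The function $f$ is *submodular* if $I_f\ge0$ always, and *modular* if $I_f=0$ always. Expanding the definition gives the chain rule
$$I_f(X\cup X';Y\mid A)=I_f(X;Y\mid A)+I_f(X';Y\mid A\cup X).\tag{1}$$
Hence, for submodular $f$, the quantity $I_f$ is nondecreasing in $X$ and in $Y$.

A *face* is given by disjoint sets $(A,Z)$. It consists of the sets $A\cup J$ with $J\subseteq Z$, and its dimension is $|Z|$. Fix a cost scale $M>0$.

**Definition 1** *The **defect** of a submodular function $f$ on the face $(A,Z)$ is $\max_{J\subseteq Z}I_f(J;Z\setminus J\mid A)$. Let $\gamma_f(k)$ be the least defect on a face of dimension $k$. The **effective dimension** of $f$ at horizon $T$ is*
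$$d_T(f)=\max\{k\in[n]:\ \gamma_f(k)\le M\sqrt{k/T}\}.$$

The function $\gamma_f$ is nondecreasing and $\gamma_f(0)=\gamma_f(1)=0$, so $1\le d_T(f)\le n$. If $h$ and $f-h$ are submodular, then $\gamma_f\ge\gamma_h$ and $d_T(f)\le d_T(h)$.

### 2.2 Online Submodular Minimization

In round $t$ the learner picks $S_t\subseteq[n]$ and pays $f_t(S_t)$, where $f_t:2^{[n]}\to[-M,M]$ is submodular. It then gains access to a value oracle for $f_t$. With $F_t=f_1+\dots+f_t$, we define
$$\mathrm{Regret}_T=\sum_{t=1}^T f_t(S_t)-\min_S F_T(S).$$
Our lower bounds use sequences fixed in advance. Our upper bounds allow $f_t$ to depend on everything that happened before round $t$.

An algorithm is *efficient* if round $t$ takes $\mathrm{poly}(n,t)$ time, counting oracle calls, real arithmetic and random samples at unit cost. Submodular functions can be minimized in polynomial time (Grötschel et al., 1988).

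For a submodular $h$, consider two classes of functions $f:2^{[n]}\to[-M,M]$:

- $\mathcal P(h)$ contains those for which $f-h$ is modular. Here only the prices vary.
- $\mathcal C(h)\supseteq\mathcal P(h)$ contains those for which $f-h$ is submodular.

The original problem is the class $\mathcal C(0)$.

### 2.3 Statement of Main Results

All constants hidden in asymptotic notation are absolute.

**Theorem 2** *Let $h$ be submodular with $\gamma_h(n)\le M/2$. For every $T$ and every algorithm, even one that knows $h$, there is a sequence of costs in $\mathcal P(h)$ on which*
$$\mathbf E[\mathrm{Regret}_T]=\Omega\Big(M\sqrt{T\cdot\min\{T,\ d_T(h)+\log n\}}\Big).$$

The hypothesis holds whenever $|h|\le M/8$. Some such hypothesis is needed, since $\mathcal C(h)$ is empty if $\gamma_h(n)>4M$.

**Theorem 3** *There is an efficient algorithm, given only $n$ and $M$, such that for every submodular $h$, every $T$, and all costs in $\mathcal C(h)$,*
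$$\mathbf E[\mathrm{Regret}_T]=O\big(M\sqrt{T\,d_T(h)}\,\log^2 n\big).$$

Regret never exceeds $2MT$. So when $\gamma_h(n)\le M/2$, these theorems determine the minimax regret of both classes within a factor $O(\log^2n)$.

For example, let $h$ be $\kappa/2$ times the cut function of a simple graph, where $0<\kappa\le 2M/n^2$. Then $I_h(X;Y\mid A)$ is $\kappa$ times the number of edges between $X$ and $Y$. For $T>nM^2/\kappa^2$, it follows that $d_T(h)$ is the independence number $\alpha$ of the graph. The minimax regret is then $\tilde\Theta(M\sqrt{\alpha T})$. This also shows that computing $d_T$ is NP-hard.

Call $f$ *$\kappa$-strongly submodular* if $I_f(\{i\};\{j\}\mid A)\ge\kappa$ for all $A$ and all distinct $i,j\notin A$. For these costs the lower bound is tight up to constants.

**Theorem 4** *Let $0<\kappa\le 2M/n^2$. The minimax expected regret for $\kappa$-strongly submodular costs with values in $[-M,M]$ is*
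$$\Theta\Big(\min\Big\{MT,\ \ M\sqrt{nT},\ \ (M^4T/\kappa)^{1/3}+M\sqrt{T\log n}\Big\}\Big).$$
*It is attained by an efficient algorithm that knows $\kappa$ and $T$.*

### 2.4 The Lovász Extension

Let $\omega$ be an ordering of $[n]$ with prefixes $\emptyset=B_0\subset\dots\subset B_n=[n]$. The *greedy vector* of $f$ for $\omega$ assigns $f(B_k)-f(B_{k-1})$ to the $k$th element. A greedy vector *at* $x\in\mathbb R^n$ is one whose ordering sorts $x$ decreasingly. For any such vector $y$, the Lovász extension is $\hat f(x)=f(\emptyset)+y^\top x$.

The *rounding* of $x\in[0,1]^n$ is the random set $\{i:x_i>\tau\}$, where $\tau$ is uniform in $[0,1]$.

**Proposition 5** *Let $f$ be submodular and let $y$ be any of its greedy vectors.*

1. *$f(S)\ge f(\emptyset)+y(S)$ for all $S$, with equality on the prefixes of the ordering. Moreover, $\hat f(x)$ is the maximum of $f(\emptyset)+y^\top x$ over greedy vectors.*
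2. *The rounding of $x\in[0,1]^n$ has expected cost $\hat f(x)$.*
3. *On $\mathbb R^n$ we have $\hat f(x\vee x')+\hat f(x\wedge x')\le\hat f(x)+\hat f(x')$ and $\hat f(x+s\mathbf 1)=\hat f(x)+s(f([n])-f(\emptyset))$.*
4. *If $|f|\le M$, then $\|y\|_1\le4M$.*

The first three parts are classical (see Fujishige, 2005). The fourth is due to Jegelka and Bilmes (2011), and is Lemma 8 of Hazan and Kale (2012). By part 1, a greedy vector $y$ at $x$ satisfies
$$\hat f(x)-f(S)\le y^\top(x-\chi_S)\quad\text{for all }S.\tag{2}$$

## 3. Lower Bounds on Regret

We first show that defects grow at least quadratically with the dimension. This lets us shrink a nearly modular face by a constant factor until its defect is harmless.

### 3.1 Growth of the Defect

**Lemma 6** *For submodular $f$ and $1\le k\le l\le n$, we have $\gamma_f(l)\ge\frac1{18}(l/k)^2\gamma_f(k)$.*

**Proof** Take a face $(A,Z)$ of dimension $2rp$. Split $Z$ uniformly at random into blocks $X_1,\dots,X_r,Y_1,\dots,Y_r$ of size $p$. Write $X_{<a}$ and $Y_{<b}$ for the unions of the earlier blocks. By (1),
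$$I_f\Big(\bigcup_aX_a;\ \bigcup_bY_b\ \Big|\ A\Big)=\sum_{a,b=1}^r I_f(X_a;Y_b\mid A\cup X_{<a}\cup Y_{<b}).$$
Given $X_{<a}$, $Y_{<b}$ and $X_a\cup Y_b$, the block $X_a$ is a uniformly random half of $X_a\cup Y_b$. A random half achieves at least half the defect in expectation (Lemma 15 in the appendix). Hence $\gamma_f(2rp)\ge r^2\gamma_f(2p)/2$.

The lemma is trivial if $k=1$ or $k=l$. Otherwise take $p=\lceil k/2\rceil$ and $r=\lfloor l/(2p)\rfloor$. Then $k\le2p\le\min\{l,3k/2\}$, so $r\ge l/(4p)\ge l/(3k)$. Monotonicity of $\gamma_f$ completes the proof. ■

**Corollary 7** *Let $f$ be submodular and $d=d_T(f)$. Then*
$$\gamma_f(k)\ge\frac{Mk^2}{51\,d^{3/2}\sqrt T}\quad\text{for }d<k\le n,\qquad\text{and}\qquad d_t(f)\le14\,(T/t)^{1/3}d\quad\text{for }t\le T.$$

**Proof** If $d<n$, then $\gamma_f(d+1)>M\sqrt{(d+1)/T}$. Lemma 6 and $d+1\le 2d$ give the first bound. For the second, we may assume that $k=d_t(f)$ exceeds $d$. Combining the first bound with $\gamma_f(k)\le M\sqrt{k/t}$ gives $(k/d)^{3/2}\le51\sqrt{T/t}$. ■

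### 3.2 A Lower Bound for Every Production Cost

**Proof [Theorem 2]** For an ordering $\omega$ with greedy vector $y$, let
$$h_\omega(S)=h(S)-h(\emptyset)-y(S).\tag{3}$$
This function is nonnegative and vanishes on prefixes. If $A$ and $A\cup Z$ are prefixes, then for $J\subseteq Z$,
$$h_\omega(A\cup J)+h_\omega(A\cup(Z\setminus J))=I_h(J;Z\setminus J\mid A).$$
So on the face $(A,Z)$, the function $h_\omega$ is at most the defect of that face. In particular, $0\le h_\omega\le M/2$ everywhere.

We use the costs
$$f_t(S)=h_\omega(S)+\varepsilon_tM\big(\chi_S(i_t)-\tfrac12\big),\tag{4}$$
which lie in $\mathcal P(h)$. The $\varepsilon_t$ are independent uniform signs, and the element $i_t$ depends only on earlier signs. Every algorithm therefore has nonnegative expected total cost.

For $k\le T$, divide the rounds into $k$ phases, each of length at least $\lfloor T/k\rfloor\ge T/(2k)$. Let $E_j$ be the sum of the signs in phase $j$. By Khintchine's inequality, a sum of $m$ signs has expected absolute value at least $\sqrt{m/2}$. Thus
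$$\frac M2\sum_{j=1}^k\mathbf E|E_j|\ \ge\ \frac M4\sqrt{kT}.\tag{5}$$

*A face.* Let $d=d_T(h)$ and $k=\min\{T,\max\{1,\lfloor d/28\rfloor\}\}$, so that $k\ge\min\{T,d/56\}$. We claim that $\gamma_h(k)\le\frac M8\sqrt{k/T}$. This is trivial for $k=1$. Otherwise $k\le d/28$, and Lemma 6 gives
$$\gamma_h(k)\le18\,(k/d)^{3/2}M\sqrt{k/T}\le\tfrac M8\sqrt{k/T}.$$

Take a face $(A,Z)$ attaining $\gamma_h(k)$, with $Z=\{z_1,\dots,z_k\}$. Let $\omega$ list $A$ first and $Z$ next, and use $i_t=z_j$ in phase $j$. The set $A\cup\{z_j:E_j<0\}$ has total cost at most $T\gamma_h(k)-\frac M2\sum_j|E_j|$. By (5), the expected regret is at least $\frac M8\sqrt{kT}$.

*A chain.* Here we use binary search, as in Ben-David et al. (2009). Let $k=\min\{T,\lfloor\log_2(n+1)\rfloor\}$, take any $\omega$, and start with $2^k$ consecutive prefixes as candidates. In phase $j$, use the element that belongs to the larger half of the candidates and not to the smaller half. Keep the larger half if $E_j<0$, and the smaller half otherwise. The surviving prefix has total cost $-\frac M2\sum_j|E_j|$, so the expected regret is at least $\frac M4\sqrt{kT}$.

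Use the better of the two constructions. Neither depends on the learner's choices, so some fixed choice of signs achieves the bound. ■

### 3.3 A Lower Bound for Subgradient Descent

Submodular Subgradient Descent (Algorithm 2 of Hazan and Kale, 2012) plays the rounding of a point $x_t$. It then projects $x_t-\eta y_t$ onto $[0,1]^n$, where $y_t$ is a greedy vector of $f_t$ at $x_t$. No choice of $\eta$ lets it profit from $h$.

**Proposition 8** *Let $T\ge n\ge4$, and let $h$ be submodular with $\gamma_h(n)\le M/2$. For every $x_1$ and $\eta>0$, this algorithm has expected regret $\Omega(M\sqrt{nT})$ on some sequence in $\mathcal P(h)$.*

**Proof** Suppose that $\eta M\le\sqrt{n/T}$. If the coordinates of $x_1$ average at least $1/2$, use $f_t(S)=h_\omega(S)+M|S|/(2n)$, whose minimum is $0$. The average moves by at most $4M\eta/n$ per round. It therefore stays at least $1/4$ for $\sqrt{nT}/16$ rounds, each of expected cost at least $M/8$. If the initial average is below $1/2$, replace $|S|$ by $n-|S|$.

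Suppose that $\eta M>\sqrt{n/T}$, and let $\delta=\frac12\sqrt{n/T}$. Use (4) with $i_t=1$ and $\varepsilon_t=(-1)^t$, taking $f_T=h_\omega$ if $T$ is odd. Greedy vectors of $h_\omega$ have entries in $[-M/2,M/2]$. So an odd round raises $x(1)$ by at least $\delta$ or to $1$, and an even round lowers it by at least $\delta$ or to $0$. Hence $x_{t+1}(1)\ge x_t(1)+\delta$ for odd $t$ with $3\le t<T$, and rounds $t,t+1$ together cost at least $M\delta$ in expectation. The remaining rounds have nonnegative total expected cost, while $\emptyset$ has total cost $0$. ■

## 4. The Structure of Near-Minimizers

In this section $G$ is a nonnegative submodular function, and $a\ge1$ satisfies
$$k\le a+\gamma_G(k)\qquad\text{for all }0\le k\le n.\tag{6}$$
Let $D=\lceil\log_2n\rceil+2$. For a tree $\mathcal T$ on $\{0\}\cup[n]$ and a set $S\subseteq[n]$, let $\mathrm{cut}_{\mathcal T}(S)$ count the edges with exactly one end in $S$.

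**Theorem 9** *Under (6), there is a random tree $\mathcal T$ on $\{0\}\cup[n]$, rooted at $0$ and of depth at most $D$, such that for all $S\subseteq[n]$,*
$$\mathbf E[\mathrm{cut}_{\mathcal T}(S)]\le288D^2\,(a+G(S)).$$

We need the following comparison inequality, whose standard proof is in the appendix.

**Lemma 10** *Let $H$ be submodular. Let $X,Y$ be centered Gaussian vectors in $\mathbb R^n$ with $\mathbf E(X_i-X_j)^2\le\mathbf E(Y_i-Y_j)^2$ for all $i,j$. Then $\mathbf E\hat H(X)\le\mathbf E\hat H(Y)$.*

A set *separates* two elements if it contains exactly one of them. In general, $m$ sets can separate exponentially many elements from one another. The next lemma gives a linear bound for sets of small value.

**Lemma 11** *Let $S_1,\dots,S_m,R\subseteq[n]$. Suppose that every two distinct elements of $R$ are separated by at least $\ln(2m)$ of the $S_l$. Under (6),*
$$|R|\le4\sum_{l=1}^m\big(a+G(S_l)\big).$$

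**Proof** Let $c=\sum_l\chi_{S_l}$. For $0\le j\le m$, put $Z_j=\{i:c_i=j\}$ and $A_j=\{i:c_i>j\}$. Define
$$H(S)=\sum_{j=0}^m\big[G(A_j\cup(S\cap Z_j))-G(A_j)\big].$$
This function is submodular and $H(\emptyset)=0$, so $\hat H$ is positively homogeneous. Let $g_0,\dots,g_m$ be independent standard Gaussians. Put $Y=\sum_{l=1}^m g_l\chi_{S_l}$ and $\lambda=\sqrt{\ln(2m)}$. We bound $\mathbf E\hat H(Y)$ from both sides.

*Upper bound.* Sort the elements by decreasing $c$, breaking ties by decreasing $Y$. Let $y$ be the greedy vector of $G$ for this ordering. By the definition of $H$, it is also a greedy vector of $H$ at $Y$. Therefore $\hat H(Y)=\sum_lg_l\,y(S_l)$.

The slacks $r_l=G(S_l)-G(\emptyset)-y(S_l)$ are nonnegative. Each $A_j$ is a prefix of the ordering, and $c=\sum_{j<m}\chi_{A_j}$. Hence
$$\sum_lr_l=\sum_lG(S_l)-\sum_{j<m}G(A_j)\le\sum_lG(S_l).$$
It follows that
$$\hat H(Y)\le\sum_lg_l\big(G(S_l)-G(\emptyset)\big)+\max_{1\le l\le m}|g_l|\cdot\sum_lG(S_l).$$
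The first sum has mean zero, and the maximum has mean at most $\sqrt2\lambda$. Thus
$$\mathbf E\hat H(Y)\le\sqrt2\,\lambda\sum_lG(S_l).\tag{7}$$

*Lower bound.* By (6), each $R\cap Z_j$ has a partition into $J_j$ and $J'_j$ with
$$I_G(J_j;J'_j\mid A_j)\ge|R\cap Z_j|-a.$$
Let $J=\bigcup_jJ_j$ and $J'=\bigcup_jJ_j'$. Consider the pseudometric $\delta(i,i')=(\mathbf E(Y_i-Y_{i'})^2)^{1/2}$. Its square counts the sets $S_l$ that separate $i$ and $i'$, so distinct elements of $R$ are at distance at least $\lambda$.

Put $u_i=\min\{1,\delta(i,J')/\lambda\}$, with $\delta(i,\emptyset)=\infty$. Then $u=1$ on $J$, $u=0$ on $J'$, and $\lambda|u_i-u_{i'}|\le\delta(i,i')$. Lemma 10 with $X=g_0\lambda u$ gives
$$\mathbf E\hat H(Y)\ge\frac{\lambda}{\sqrt{2\pi}}\big(\hat H(u)+\hat H(-u)\big).\tag{8}$$

Let $V$ be the rounding of $u$. Almost surely it contains $J$ and avoids $J'$. Its complement is distributed as the rounding of $\mathbf 1-u$. By Proposition 5 and monotonicity of $I_G$,
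$$\begin{aligned}\hat H(u)+\hat H(-u)&=\mathbf E\big[H(V)+H([n]\setminus V)-H([n])\big]\\&=\mathbf E\sum_jI_G(Z_j\cap V;\ Z_j\setminus V\mid A_j)\ \ge\ |R|-(m+1)a.\end{aligned}$$
Together with (7) and (8), this gives $|R|\le(m+1)a+2\sqrt\pi\sum_lG(S_l)$, which implies the lemma. ■

**Proof [Theorem 9]** By the minimax theorem, it suffices to take an arbitrary distribution $\mu$ on sets and find one tree of depth at most $D$ with
$$\mathbf E_{S\sim\mu}[\mathrm{cut}_{\mathcal T}(S)]\le288D^2b,\qquad\text{where }b=a+\mathbf E_{S\sim\mu}G(S)\ge1.$$

Let $\rho(i,i')$ be the probability that $S\sim\mu$ separates $i$ and $i'$. Start with $U_0=\{1\}$. For $1\le j\le D-2$, extend $U_{j-1}$ to a maximal set $U_j$ whose pairwise $\rho$-distances exceed $2^{-j}$. For $0\le j\le D-2$, every element is within $2^{-j}$ of $U_j$. Finally, let $U_{D-1}=[n]$.

Fix $1\le j\le D-2$ and draw $m=\lceil16\cdot2^j\ln n\rceil$ independent sets from $\mu$. By the Chernoff bound, a given pair in $U_j$ is separated fewer than $8\ln n$ times with probability at most $n^{-2}$. Also $m\le18\cdot2^j\ln n$ and $2^j<2n$, so $2m\le72n\ln n\le n^8$. Thus Lemma 11 applies to $R=U_j$ with probability at least $1/2$. Its right side is nonnegative and has mean $4mb$, so
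$$|U_j|\le8mb\le144\cdot2^j\,b\ln n.$$

Join element $1$ to the root. For $1\le j\le D-1$, join each element of $U_j\setminus U_{j-1}$ to a nearest element of $U_{j-1}$. The tree has depth at most $D$. The root edge contributes at most $1$ to the expected cut, and the last level contributes at most $n2^{-(D-2)}\le1$. The total is at most
$$2+\sum_{j=1}^{D-2}2^{1-j}|U_j|\le2+288(D-2)\,b\ln n\le288D^2b.\qquad■$$

The algorithm uses these trees only through a covariance matrix. Let $\mathcal K$ be the convex set of symmetric $n\times n$ matrices $\Sigma$ satisfying
$$\operatorname{tr}\Sigma\le2nD\qquad\text{and}\qquad\Sigma\succeq e_ie_i^\top\ \text{ for all }i\in[n].$$
Averaging the last constraints shows that every member of $\mathcal K$ is positive definite.

**Corollary 12** *Assume (6), and let $w(S)=288D^3(a+G(S))$. Then $\sum_Se^{-w(S)}\le e$, and there is $\Sigma^*\in\mathcal K$ with $\chi_S^\top\Sigma^*\chi_S\le w(S)$ for all $S$.*

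**Proof** Let $\mathcal T$ be as in Theorem 9. With the convention $x_0=0$, define $\Sigma^*$ by
$$x^\top\Sigma^*x=D\cdot\mathbf E\sum_{\{i,j\}\in\mathcal T}(x_i-x_j)^2.$$
Cauchy–Schwarz along the path from $i$ to the root gives $x^\top\Sigma^*x\ge x_i^2$. The tree has $n$ edges, so the trace is at most $2nD$. Also $\chi_S^\top\Sigma^*\chi_S=D\,\mathbf E[\mathrm{cut}_{\mathcal T}(S)]\le w(S)$.

In a fixed tree, a set is determined by the edges that it cuts. By Jensen's inequality,
$$\sum_Se^{-w(S)}\le\mathbf E\sum_Se^{-D\,\mathrm{cut}_{\mathcal T}(S)}=(1+e^{-D})^n\le e.\qquad■$$

## 5. Matching Algorithms

Both of our online algorithms play arbitrarily in round 1 and then work in epochs. For $t=1,2,4,\dots$ below $T$, *epoch $t$* consists of rounds $t+1,\dots,t'$, where $t'=\min\{2t,T\}$. Its *excess* is
$$\sum_{s=t+1}^{t'}f_s(S_s)-\big(\min F_{t'}-\min F_t\big).$$
By telescoping, the regret is at most $2M$ plus the sum of the excesses.

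### 5.1 Choosing the Perturbation

For a submodular $F$ and a scale $\sigma>0$, define the *width* of a covariance $\Sigma$ as
$$W(\Sigma)=\min F+\mathbf E_{\xi\sim N(0,\Sigma)}\max_S\,[\sigma\xi(S)-F(S)].$$
We want a member of $\mathcal K$ with small width. The proof of Corollary 12 does not provide an efficient way to find $\Sigma^*$. It is enough, however, to compete with $\Sigma^*$ on the sets that the noise actually selects.

---
**Algorithm 1** Covariance Calibration

1. Input: a submodular function $F$ and a scale $\sigma$. Let $K=16n^4D^2$, and let $\Sigma_1$ be the identity matrix.
2. For $k=1,\dots,K$:
   - Draw $\xi_k\sim N(0,\Sigma_k)$, and find a minimizer $P_k$ of $F(S)-\sigma\xi_k(S)$.
   - Let $\Sigma_{k+1}\in\mathcal K$ be within $1/(4n^3D)$ of the projection of $\Sigma_k-n^{-2}\chi_{P_k}\chi_{P_k}^\top$ onto $\mathcal K$, in Frobenius norm.
3. Output $\Sigma_k$ for a uniformly random $k\in[K]$.
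---

The projection is a semidefinite program over a bounded set that contains a unit ball around twice the identity. It can therefore be solved to the stated accuracy in polynomial time.

**Lemma 13** *Let $F$ be submodular, $t\ge1$, $d=d_t(F/t)$ and $\sigma=M\sqrt{t/d}/D^2$. The output of Algorithm 1 satisfies $\mathbf E[W(\Sigma)]=O(MD^2\sqrt{dt})$.*

**Proof** Let $G=(F-\min F)/(576\sigma D^3)$. Corollary 7, applied to $F/t$ at horizon $t$, gives $\gamma_G(k)\ge k^2/(51\cdot576\,Dd)$ for $k>d$. Since $k-k^2/b\le b/4$ for every $b>0$, condition (6) holds with $a=7344Dd$. Take $w$ and $\Sigma^*$ from Corollary 12, and note that
$$2\sigma w(S)=576\sigma D^3a+F(S)-\min F.\tag{9}$$

Step 2 is online gradient descent (Zinkevich, 2003) with step size $n^{-2}$. The domain has diameter at most $4nD$, and the gradients have norm at most $n$. With exact projections, its regret is at most $n^2(4nD)^2/2+K/2=K$. Each inexact projection adds at most $8nD/(4n^3D)=2/n^2$ to the squared distance from $\Sigma^*$, and hence at most $1$ to this bound. Therefore
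$$\sum_k\chi_{P_k}^\top\Sigma_k\chi_{P_k}\le2K+\sum_k\chi_{P_k}^\top\Sigma^*\chi_{P_k}\le2K+\sum_kw(P_k).\tag{10}$$

Given $\Sigma_k$, the variable $\exp(\xi_k(S)-\frac12\chi_S^\top\Sigma_k\chi_S)$ has mean $1$ for each fixed $S$. Bounding a single term by the sum over all $S$ and applying Jensen's inequality, we get
$$\mathbf E\Big[\xi_k(P_k)-\tfrac12\chi_{P_k}^\top\Sigma_k\chi_{P_k}-w(P_k)\Big]\le\ln\sum_Se^{-w(S)}\le1.$$

Now let $k$ be uniformly random. By (10) and $w\ge4$,
$$\mathbf E[\xi_k(P_k)]\le2+\tfrac32\mathbf E[w(P_k)]\le2\,\mathbf E[w(P_k)].$$
By (9), we conclude that
$$\mathbf E[W(\Sigma_k)]=\mathbf E[\sigma\xi_k(P_k)-F(P_k)+\min F]\le576\sigma D^3a=O(MD^2\sqrt{dt}).\qquad■$$

### 5.2 An Algorithm for General Costs

The next algorithm runs one copy for each possible value of the effective dimension and combines the copies by exponential weights. For $n$ experts, losses in $[-M,M]$ and at most $t$ rounds, exponential weights has regret at most $M\sqrt{2t\ln n}$ (Cesa-Bianchi and Lugosi, 2006).

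---
**Algorithm 2** Calibrated Perturbed Leader (epoch $t$)

1. For each $d\in[n]$, set $\sigma^d=M\sqrt{t/d}/D^2$ and $\theta^d=0\in\mathbb R^n$. Obtain $\Sigma^d$ from Algorithm 1 on $(F_t,\sigma^d)$. Restart exponential weights.
2. In each round $s$ of the epoch:
   - For each $d$, draw $t$ fresh samples $\xi\sim N(0,\Sigma^d)$. For each sample, minimize $F_t(S)+\theta^d(S)-\sigma^d\xi(S)$. Let $x^d$ be the average characteristic vector of the $t$ minimizers.
   - Draw $d$ from exponential weights and play the rounding of $x^d$.
   - For each $d$, charge copy $d$ the loss $\hat f_s(x^d)$, and add a greedy vector of $f_s$ at $x^d$ to $\theta^d$.
---

This algorithm is efficient. Its guarantee needs no assumption beyond those of the original problem.

**Theorem 14** *For arbitrary submodular costs with values in $[-M,M]$, Algorithm 2 satisfies*
$$\mathbf E[\mathrm{Regret}_T]\le2M+O(M\log^2n)\sum_{t=1,2,4,\ldots<T}\mathbf E\sqrt{t\,d_t(F_t/t)}.$$

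**Proof** Condition on the history before epoch $t$. Consider the copy $d=d_t(F_t/t)$, and drop its superscript. Let $x_s$, $\theta_s$ and $y_s$ be its point, state and greedy vector in round $s$. Define
$$\Phi(\theta)=\mathbf E_{\xi\sim N(0,\Sigma)}\min_S\,[F_t(S)+\theta(S)-\sigma\xi(S)].$$
The minimizer is almost surely unique. Let $x(\theta)$ be its expected characteristic vector. Using the minimizer for $\theta+y$ as a candidate for $\theta$ gives
$$\Phi(\theta+y)-\Phi(\theta)\ge y^\top x(\theta+y).$$

The constraint $\Sigma\succeq e_ie_i^\top$ implies $e_i^\top\Sigma^{-1}e_i\le1$. By the triangle inequality, $(y_s^\top\Sigma^{-1}y_s)^{1/2}\le\|y_s\|_1\le4M$. So shifting $\sigma\xi$ by $y_s$ changes its law by at most $8M^2/\sigma^2$ in relative entropy. Pinsker's inequality gives $\|x(\theta_{s+1})-x(\theta_s)\|_\infty\le2M/\sigma$. Therefore
$$y_s^\top x(\theta_s)\le\Phi(\theta_{s+1})-\Phi(\theta_s)+8M^2/\sigma.$$

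Sum this over the epoch. We have $\Phi(0)=\min F_t-W(\Sigma)$, and $\Phi(\theta)\le F_t(S)+\theta(S)$ for every $S$. Hence
$$\sum_sy_s^\top(x(\theta_s)-\chi_S)\le F_t(S)-\min F_t+W(\Sigma)+8M^2t/\sigma.$$
Take $S$ to minimize $F_{t'}$. By (2),
$$\sum_s\hat f_s(x_s)-(\min F_{t'}-\min F_t)\le W(\Sigma)+\frac{8M^2t}\sigma+4M\sum_s\|x_s-x(\theta_s)\|_\infty.$$

This inequality holds for every realization of the costs. The first term on the right has expectation $O(MD^2\sqrt{dt})$ by Lemma 13. The second equals $8MD^2\sqrt{dt}$. By Hoeffding's lemma, each sampling error in the third has expectation at most $\sqrt{\ln(2n)/(2t)}$.

By part 2 of Proposition 5 and the guarantee of exponential weights, the learner's expected cost exceeds that of this copy by at most $M\sqrt{2t\ln n}$. The expected excess is thus $O(MD^2\sqrt{dt})$. ■

**Proof [Theorem 3]** If all costs lie in $\mathcal C(h)$, then $F_t/t-h$ is submodular, so $d_t(F_t/t)\le d_t(h)$. By Corollary 7,
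$$\sqrt{t\,d_t(h)}\le4\,(t/T)^{1/3}\sqrt{T\,d_T(h)}.$$
The sum in Theorem 14 is therefore bounded by a geometric series with total $O(\sqrt{T\,d_T(h)})$. ■

### 5.3 Strongly Submodular Costs

Let $q(S)=|S|(n-|S|)/2$, so that $I_q(X;Y\mid A)=|X||Y|$. By (1), a function $f$ is $\kappa$-strongly submodular exactly when $f-\kappa q$ is submodular. For this class, an explicit prior can replace the calibrated noise.

**Proof [Theorem 4]** *Lower bound.* We have $\gamma_{\kappa q}(k)=\kappa\lfloor k^2/4\rfloor$, so Theorem 2 applies to $h=\kappa q$. Let $b=(M^2/(\kappa^2T))^{1/3}$. Every positive integer $k\le\min\{n,b\}$ satisfies $\gamma_h(k)\le M\sqrt{k/T}$. Since also $d_T(h)\ge1$, we get $d_T(h)\ge\frac12\min\{n,b\}$. As $M\sqrt{bT}=(M^4T/\kappa)^{1/3}$, Theorem 2 gives the stated lower bound.

*Upper bound.* The first term of the minimum is trivial, and the second is Theorem 1 of Hazan and Kale (2012). For the third, consider epoch $t$. Put $\beta=\kappa t$ and $G=F_t-\beta q$, which is submodular. Let $\mathcal B$ be the convex hull of the greedy vectors of $\beta q$. By Proposition 5 and the minimax theorem,
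$$\min F_t=\min_{x\in[0,1]^n}\max_{z\in\mathcal B}\,[\hat G(x)+z^\top x]=\max_{z\in\mathcal B}\min_S\,[G(S)+z(S)].$$
This is a form of the sandwich theorem of Frank (1982).

The last objective is concave in $z$. Its values and supergradients, and separation over $\mathcal B$, all reduce to submodular minimization. So the ellipsoid method efficiently finds $z\in\mathcal B$ within $M$ of the maximum. The function $\psi(S)=\beta q(S)-z(S)$ then satisfies
$$\psi(S)\le F_t(S)-\min F_t+M.\tag{11}$$

Since $z\in\mathcal B$, the function $\psi$ is a convex combination of the functions $\beta q_\omega$ defined by (3). The greedy vector of $q$ has $k$th entry $(n+1-2k)/2$. So if $S$ occupies positions $p_1<\dots<p_r$ in $\omega$, then
$$q_\omega(S)=\sum_{j=1}^r(p_j-j).$$
The summands are nonnegative and nondecreasing. Thus $S$ is determined by $r$ and an integer partition of $q_\omega(S)$. For $v>0$, the generating function for partitions gives
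$$\ln\sum_Se^{-vq_\omega(S)}\le\ln(n+1)-\sum_{j\ge1}\ln(1-e^{-vj})=\ln(n+1)+\sum_{l\ge1}\frac1{l(e^{vl}-1)}\le\ln(n+1)+\frac2v.$$
By convexity of the exponential, for every $\eta>0$,
$$\ln\sum_Se^{-\eta\psi(S)}\le\ln(n+1)+\frac2{\eta\kappa t}.\tag{12}$$

In round $s$, let $x_s$ be the mean of $\chi_S$ under weights proportional to $\exp(-\eta(\psi(S)+\theta_s(S)))$. Play its rounding, and set $\theta_{s+1}=\theta_s+y_s$, where $y_s$ is a greedy vector of $f_s$ at $x_s$ and $\theta_{t+1}=0$. Each weight is a function of $|S|$ times a product over the elements of $S$. Hence $x_s$ can be computed in polynomial time by the recursion for elementary symmetric polynomials.

The values $y_s(S)$ lie in an interval of length $\|y_s\|_1\le4M$. By Hoeffding's lemma, the logarithm of the total weight increases by at most $-\eta y_s^\top x_s+2\eta^2M^2$ in round $s$. The final total weight is at least that of any one set $S$, so
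$$\sum_sy_s^\top(x_s-\chi_S)\le\psi(S)+\frac1\eta\ln\sum_{S'}e^{-\eta\psi(S')}+2\eta M^2t.$$
Take $S$ to minimize $F_{t'}$. By (2), (11) and (12), the expected excess is at most
$$M+\frac{\ln(n+1)}\eta+\frac2{\eta^2\kappa t}+2\eta M^2t.$$
With $\eta=\max\{\sqrt{\ln(n+1)/t}/M,\ (\kappa M^2t^2)^{-1/3}\}$, this is $O(M\sqrt{t\log n}+(M^4t/\kappa)^{1/3})$. Summing over the epochs completes the proof. ■

## 6. Conclusions and Open Questions

For every production cost with $\gamma_h(n)\le M/2$, the hardest price sequences are, within a factor $O(\log^2n)$, random signs on a nearly modular face. The dimension of that face therefore measures how far the $\sqrt{nT}$ bound can be improved, and the improvement can be had efficiently.

Theorem 2 shows that the factor $\log^2n$ in Theorem 3 cannot be reduced below order $\sqrt{\log n}$. We do not know its optimal value. We also leave open whether nearly modular faces determine the regret under bandit feedback.

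## Appendix A. Additional Lemmas

### A.1 Random Halves

The first step of the following proof is the random-set bound of Feige et al. (2011).

**Lemma 15** *Let $f$ be submodular, and let $(A,Z)$ be a face of dimension $2p$. If $X$ is a uniformly random $p$-subset of $Z$, then $\mathbf E[I_f(X;Z\setminus X\mid A)]$ is at least half the defect of $f$ on this face.*

**Proof** The function $\phi(J)=I_f(J;Z\setminus J\mid A)$ is submodular, is invariant under complementation in $Z$, and has $\phi(\emptyset)=0$. Hence
$$\phi(S\triangle S')\le\phi(S\setminus S')+\phi(S'\setminus S)\le\phi(S)+\phi(S'),$$
where the second inequality is submodularity for $S$ and $Z\setminus S'$. For a uniformly random $R\subseteq Z$ and any $J$, this gives $\phi(J)\le\mathbf E[\phi(R)+\phi(R\triangle J)]=2\,\mathbf E\phi(R)$.

By submodularity, the mean of $\phi$ over $j$-subsets is concave in $j$. It is also symmetric about $p$, so it is largest at $j=p$. Thus $\mathbf E\phi(X)\ge\mathbf E\phi(R)$. ■

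### A.2 Proof of Lemma 10

**Proof** The function $\hat H$ is Lipschitz. Its convolution $\phi$ with $N(0,\epsilon\,\mathrm{Id})$ is smooth, has bounded first and second derivatives, and tends to $\hat H$ uniformly as $\epsilon\to0$. It therefore suffices to prove the inequality for $\phi$.

By part 3 of Proposition 5, we have $\partial_{ij}\phi\le0$ for $i\ne j$, and $\sum_j\partial_{ij}\phi=0$ for every $i$. Take $X$ and $Y$ independent. Let $\Delta=\mathrm{Cov}(Y)-\mathrm{Cov}(X)$ and $Z_s=\sqrt s\,Y+\sqrt{1-s}\,X$. For $0<s<1$, Gaussian interpolation (Vershynin, 2018, Section 7.2) gives
$$\frac{d}{ds}\mathbf E\phi(Z_s)=\frac12\sum_{i,j}\Delta_{ij}\,\mathbf E\,\partial_{ij}\phi(Z_s)=-\frac12\sum_{i<j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\,\mathbf E\,\partial_{ij}\phi(Z_s).$$
By hypothesis each $\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}$ is nonnegative, so the derivative is nonnegative. ■
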